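\documentclass[11pt]{article}
\usepackage{times,fullpage,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm H}}
\newcommand{\dchi}{d_{\chi^2}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Identity Testing of Product Distributions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit {\em tolerant identity testing} of product distributions over $\Sigma^n$. Bhattacharyya, Gayen, Kandasamy and Vinodchandran (ALT 2021) proved that $O(\sqrt{n|\Sigma|}/\eps^2)$ samples from $P$ distinguish $\dchi(P,Q)\le\eps^2/9$ from $\sqrt2\,\dhel(P,Q)>\eps$, and that this number is optimal. We give a short, self-contained proof of their theorem, with the same tolerance, sample complexity and running time. It needs no smoothing of the distributions, no separate test for rare symbols, no Poissonization and no fourth moments. It rests on one inequality between real numbers and on the additivity of variance. We also derive the matching lower bound from a single product identity.
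\end{abstract}

\section{Introduction}

The goal of this paper is to prove the optimal bound for identity testing of product distributions with as little machinery as possible. In {\em identity testing}, an algorithm knows a distribution $Q$, draws samples from an unknown distribution $P$, and must tell whether $P$ equals $Q$ or is far from it. A {\em tolerant} tester must also accept when $P$ is merely close to $Q$.

On a domain of size $N$ the problem requires $\Omega(\sqrt N/\eps^2)$ samples \citep{Pan08}, which is exponential in $n$ when the domain is $\Sigma^n$. Independence of the coordinates removes this obstacle. For product distributions over a binary alphabet, Canonne, Diakonikolas, Kane and Stewart \citep{CDKS17} and Daskalakis and Pan \citep{DP17} showed that the answer is $\Theta(\sqrt n/\eps^2)$.

Bhattacharyya, Gayen, Kandasamy and Vinodchandran \citep{BGKV21} went on to study general alphabets and several pairs of distances. Their leading result is a $\dchi$-versus-$\dhel$ identity tester that uses $O(\sqrt{n|\Sigma|}/\eps^2)$ samples (their Theorem 2.3), together with a matching lower bound (their Theorem 2.5). We reprove both halves of this result. Their other theorems, such as those on closeness testing and Bayes nets, are not treated here.

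\subsection{Our Contributions}

The bounds belong to \citep{BGKV21}; our contribution is the simpler proof. A chi-squared type tester faces three difficulties: some denominators are tiny, the counts of different symbols are dependent, and the variance of a quadratic statistic must be bounded. Table~\ref{tab} shows how each is handled here and in the closest earlier proofs.

\begin{table}[h]
\centering\small
\caption{The steps in the analysis of a $\dchi$-versus-$\dhel$ identity tester.}
\label{tab}
\begin{tabular}{L{2.1cm}L{4.9cm}L{3.9cm}L{3.6cm}}
\toprule
 & Product distributions \citep{BGKV21} & The case $n=1$ \citep{DKW18} & This paper\\
\midrule
Tiny denominators & Add noise to $P$ and $Q$, bound its Hellinger cost, and transfer both promises (Lemmas 3.4, 3.5) & Remove the rare symbols and analyze a second test for them & One scalar inequality (Lemma~\ref{lem:gap})\\
\addlinespace
Dependent counts & A Poisson sample size for each coordinate, with tail and union bounds & A Poisson sample size & No step needed\\
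\addlinespace
Variance & Poisson moments up to order four (Theorem 3.6, Appendix A) & Poisson moments, following \citep{ADK15} & Variance of a linear form (Lemma~\ref{lem:var})\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item[-] {\em Upper bound.} We leave $P$ and $Q$ as they are, and only round the denominators of the statistic up to $\eps^2/(2n|\Sigma|)$. The resulting sum still detects Hellinger distance, term by term. We estimate it from two independent batches of samples. With either batch fixed, the estimator is a sum of independent variables, one for each coordinate of each sample in the other batch. The dependence between counts therefore never enters. The tester is deterministic and has a fixed sample size.

\item[-] {\em Lower bound.} The proof in \citep{BGKV21} passes to an auxiliary Boolean product distribution, compares KL divergences, evaluates a double binomial sum, and quotes a bound on total variation distance. We use the same hard instances, but obtain both their distance from uniform and their indistinguishability from one identity. Alphabets of odd size are covered as well.
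\end{itemize}

\subsection{Related Work}

Tolerance in $\dchi$ was introduced by Acharya, Daskalakis and Kamath \citep{ADK15}. For unstructured distributions, $\dchi$-versus-$\dhel$ testers are due to Daskalakis, Kamath and Wright \citep{DKW18} and to B\u{a}descu, O'Donnell and Wright \citep{BOW19}. The latter work in the more general quantum setting and reduce to a reference with no small eigenvalues. One can also reach the product case by Poissonizing each coordinate and calling such a tester on the domain $[n]\times\Sigma$, but this adds a reduction to the analysis of that tester. Our argument is the same for every $n$, including $n=1$.

Both ingredients of our statistic have appeared before. Balakrishnan and Wasserman \citep{BW19} round the denominators up to $1/N$ in order to test in total variation distance on a domain of size $N$, and Kim \citep{Kim18} studies related weighted U-statistics. Multiplying the deviations of two independent batches is a standard device. Chhor and Carpentier \citep{CC20} use a weighted statistic of this form for the large coordinates of a Bernoulli product, under $\ell_t$ distances between mean vectors, and handle the small coordinates separately. Diakonikolas, Kane and Pensia \citep{DKP23} use the unweighted form to simplify Gaussian mean testing. Recently, Svetlichnyy \citep{Sve26} used regularized weights for independence testing in Hellinger distance; Proposition 5.4 there plays a role similar to that of our Lemma~\ref{lem:gap}. What we add is the observation that these two ingredients, with rounding at the scale already used in \citep{DKW18,BOW19,BGKV21}, replace all the earlier steps in Table~\ref{tab}.

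The binary lower bound appears in \citep{CDKS17,DDK19}. The hard instances of \citep{BGKV21} apply Paninski's perturbation \citep{Pan08} in each coordinate. We analyze their mixture by the second moment method of Ingster \citep{IS03}, a textbook calculation when $n=1$ (see \citep{Can22}). The bounded complex product that certifies their distance is a classical tool from the study of lacunary series, going back to Salem and Zygmund \citep{SZ47}.

\section{Preliminaries and Formal Statements of Results}

Throughout, $\ell=|\Sigma|$, and running time counts arithmetic operations.

\begin{definition}
For distributions $P$ and $Q$ on a finite set, let
\begin{align*}
\dtv(P,Q)&=\frac12\sum_x|P(x)-Q(x)|,\\
\dhel^2(P,Q)&=\frac12\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2=1-\sum_x\sqrt{P(x)Q(x)},\\
\dchi(P,Q)&=\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}=\sum_x\frac{P(x)^2}{Q(x)}-1,
\end{align*}
where $0/0=0$ and $a/0=\infty$ for $a>0$.
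\end{definition}

The Cauchy--Schwarz inequality gives $\dtv\le\sqrt2\,\dhel$ and $\dtv\le\frac12\sqrt{\dchi}$.

\subsection{Formal Statements of Main Results}

We begin with the upper bound. Since $\dhel\le1$, there is nothing to test when $\eps\ge\sqrt2$.

\begin{theorem}[$\dchi$-versus-$\dhel$ identity tester; Theorem 2.3 of \citep{BGKV21}]\label{thm:ub}
Let $0<\eps<\sqrt2$, and let $P=\prod_{i=1}^nP_i$ and $Q=\prod_{i=1}^nQ_i$ be product distributions over $\Sigma^n$. Given $Q$ and samples from $P$, Algorithm~\ref{alg} outputs `yes' if $\dchi(P,Q)\le\eps^2/9$ and `no' if $\sqrt2\,\dhel(P,Q)>\eps$, in each case with probability at least $2/3$. It uses $O(\sqrt{n\ell}/\eps^2)$ samples and $O(n\ell+n^{3/2}\sqrt\ell/\eps^2)$ time.
\end{theorem}

Because $\dtv\le\sqrt2\,\dhel$, the next theorem shows that this sample size is optimal, even without tolerance.

\begin{theorem}[Uniformity testing lower bound; Theorem 2.5 of \citep{BGKV21}]\label{thm:lb}
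Let $n\ge1$, $\ell\ge2$ and $0<\eps\le1/10$, and let $U$ be uniform on $[\ell]^n$. Any algorithm that distinguishes $P=U$ from $\dtv(P,U)>\eps$ with probability at least $2/3$, for product distributions $P$, needs more than $\sqrt{n\ell}/(200\eps^2)$ samples.
\end{theorem}

A constant upper limit on $\eps$ is left implicit in \citep{BGKV21}. Some limit is necessary: for $n=1$ and $\ell=2$, no distribution is more than $1/2$ away from $U$.

\section{An Efficient Tolerant Tester}

In this section we prove Theorem~\ref{thm:ub}. Call a pair $k=(i,j)\in[n]\times\Sigma$ a {\em cell}, and write $p_k=P_i(j)$ and $q_k=Q_i(j)$. There are $K=n\ell$ cells. Define
\[
\tau=\frac{\eps^2}{2K},\qquad w_k=\max\{q_k,\tau\},\qquad D_k=\frac{(p_k-q_k)^2}{w_k},\qquad D=\sum_kD_k .
\]
We show that $D$ separates the two cases, and that the statistic $T$ of Algorithm~\ref{alg} estimates $D$.

\begin{algorithm}[h]
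\DontPrintSemicolon
\caption{Decide $\dchi(P,Q)\le\eps^2/9$ (`yes') versus $\sqrt2\,\dhel(P,Q)>\eps$ (`no').}
\label{alg}
Draw two independent batches of $m=\lceil600\sqrt K/\eps^2\rceil$ samples from $P$.\;
For each cell $k=(i,j)$, let $X_k$ and $Y_k$ be the fractions of the first and of the second batch that have symbol $j$ in coordinate $i$.\;
Compute $T=\sum_k(X_k-q_k)(Y_k-q_k)/w_k$.\;
Output `yes' if $T\le\eps^2/4$, and `no' otherwise.\;
\end{algorithm}

\begin{fact}[folklore]\label{fact}
$\sum_i\dchi(P_i,Q_i)\le\dchi(P,Q)$ and $\dhel^2(P,Q)\le\sum_i\dhel^2(P_i,Q_i)$.
\end{fact}
\begin{proof}
The sums $\sum_xP(x)^2/Q(x)$ and $\sum_x\sqrt{P(x)Q(x)}$ factor over the coordinates, so
\begin{align*}
1+\dchi(P,Q)&=\textstyle\prod_i\big(1+\dchi(P_i,Q_i)\big)\ge1+\sum_i\dchi(P_i,Q_i),\\
1-\dhel^2(P,Q)&=\textstyle\prod_i\big(1-\dhel^2(P_i,Q_i)\big)\ge1-\sum_i\dhel^2(P_i,Q_i).\qedhere
\end{align*}
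\end{proof}

\begin{lemma}\label{lem:gap}
$2\dhel^2(P,Q)-\eps^2/2\le D\le\dchi(P,Q)$.
\end{lemma}
\begin{proof}
The second inequality follows from $w_k\ge q_k$ and Fact~\ref{fact}. For the first, we claim that
\begin{equation}\label{eq:cell}
(\sqrt{p_k}-\sqrt{q_k})^2\le D_k+\tau .
\end{equation}
Indeed, if the left side exceeds $\tau$, then $(\sqrt{p_k}+\sqrt{q_k})^2\ge\max\{q_k,\tau\}=w_k$. The left side equals $(p_k-q_k)^2/(\sqrt{p_k}+\sqrt{q_k})^2$, so it is then at most $D_k$. Summing \eqref{eq:cell} over the cells and using Fact~\ref{fact} gives $2\dhel^2(P,Q)\le D+K\tau=D+\eps^2/2$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $r_k=p_k/(mw_k)$ and $\sigma=(\sum_kr_k^2)^{1/2}$. Then $\E[T]=D$ and $\Var[T]\le2\sigma D+\sigma^2$.
\end{lemma}
\begin{proof}
For fixed reals $a_k$, the linear form $\sum_ka_kX_k$ is the average of $m$ independent copies of $\sum_ia_{(i,Z_i)}$, where $Z\sim P$. The coordinates of $Z$ are independent, so
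\begin{equation}\label{eq:lin}
\Var\Big[\sum_ka_kX_k\Big]=\frac1m\sum_i\Var\big[a_{(i,Z_i)}\big]\le\frac1m\sum_ka_k^2p_k ,
\end{equation}
and likewise for $Y$. Since $\E[T\mid X]=\sum_k(X_k-q_k)(p_k-q_k)/w_k$, we have $\E[T]=D$. Apply \eqref{eq:lin} to $X$ with $a_k=(p_k-q_k)/w_k$, and then to $Y$, with $X$ fixed and $a_k=(X_k-q_k)/w_k$:
\[
\Var\big[\E[T\mid X]\big]\le\sum_kr_kD_k,\qquad\quad
\Var[T\mid X]\le\sum_kr_k\frac{(X_k-q_k)^2}{w_k}.
\]
As $X_k$ has mean $p_k$ and variance at most $p_k/m$, the last fraction has expectation at most $D_k+r_k$. By the law of total variance, $\Var[T]\le\sum_k(2r_kD_k+r_k^2)$. Finally, $r_k\le\sigma$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\Delta=D+\eps^2$. From $w_k\ge q_k$ and $w_k\ge\tau$ we get
\[
mr_k\le1+\frac{|p_k-q_k|}{w_k}\le1+\sqrt{D_k/\tau}.
\]
Squaring and summing,
\[
m^2\sigma^2\le\sum_k\Big(2+\frac{2D_k}\tau\Big)=2K\Big(1+\frac{2D}{\eps^2}\Big)\le\frac{2K\Delta^2}{\eps^4}.
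\]
Hence $\sigma\le\sqrt2\,\Delta/600\le\Delta/400$, and Lemma~\ref{lem:var} gives $\Var[T]\le(\frac1{200}+\frac1{400^2})\Delta^2\le\frac13(\Delta/8)^2$. By Chebyshev's inequality, $|T-D|\le(D+\eps^2)/8$ with probability at least $2/3$. On this event, Lemma~\ref{lem:gap} shows that the output is correct:
\begin{itemize}
\item[-] If $\dchi(P,Q)\le\eps^2/9$, then $D\le\eps^2/9$, so $T\le(9D+\eps^2)/8\le\eps^2/4$.
\item[-] If $\sqrt2\,\dhel(P,Q)>\eps$, then $D>\eps^2/2$, so $T\ge(7D-\eps^2)/8>\eps^2/4$.
\end{itemize}
The algorithm draws $2m=O(\sqrt{n\ell}/\eps^2)$ samples. It makes one pass over the samples and one over the cells, which takes time $O(K+nm)=O(n\ell+n^{3/2}\sqrt\ell/\eps^2)$.
\end{proof}

\section{Lower Bound}

In this section we prove Theorem~\ref{thm:lb}. Let $b=\lfloor\ell/2\rfloor$, so that $\ell/3\le b\le\ell/2$. For an array of signs $z\in\{\pm1\}^{n\times b}$, define $g^z_i:[\ell]\to\{-1,0,1\}$ by $g^z_i(2j-1)=z_{ij}$ and $g^z_i(2j)=-z_{ij}$ for $j\le b$, and $g^z_i(\ell)=0$ if $\ell$ is odd. For a complex number $\alpha$, put
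\[
L_{z,\alpha}(x)=\prod_{i=1}^n\big(1+\alpha\,g_i^z(x_i)\big),\qquad x\in[\ell]^n.
\]
Under $U$ the coordinates are independent and each $g_i^z$ has mean zero. Therefore $\E_U[L_{z,\alpha}]=1$, and
\begin{equation}\label{eq:id}
\E_U\big[L_{z,\alpha}L_{z',\beta}\big]=\prod_{i=1}^n\Big(1+\frac{2\alpha\beta}{\ell}\sum_{j=1}^bz_{ij}z'_{ij}\Big).
\end{equation}
Let $\eta=10\eps/\sqrt n\le1$. The hard instances are the product distributions $P_z(x)=L_{z,\eta}(x)\,U(x)$. We first use \eqref{eq:id} with an imaginary $\beta$ to show that they are far from $U$.

\begin{claim}\label{cl:far}
$\dtv(P_z,U)>\eps$ for every $z$.
\end{claim}
\begin{proof}
Let $\iota=\sqrt{-1}$ and $f=L_{z,\iota/\sqrt n}$. Then $|f|\le(1+1/n)^{n/2}\le\sqrt e$ and $\E_U[f]=1$. By \eqref{eq:id}, $\E_{P_z}[f]=\omega^n$, where $\omega=1+\iota\theta/n$ and $\theta=20b\eps/\ell\in[20\eps/3,\,1]$. For $0\le t<n$, the number $\omega^t$ has modulus at least $1$ and argument in $[0,1]$, so its real part is at least $\cos1>1/2$. Thus
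\[
2\sqrt e\;\dtv(P_z,U)\ge\big|\E_{P_z}[f]-\E_U[f]\big|=|\omega^n-1|=\frac\theta n\,\Big|\sum_{t=0}^{n-1}\omega^t\Big|\ge\frac\theta2\ge\frac{10\eps}3 .
\]
The claim follows because $2\sqrt e<10/3$.
\end{proof}

Next we use \eqref{eq:id} with $\alpha=\beta=\eta$ to show that a random hard instance looks uniform. Let $M=\E_z[P_z^{\otimes m}]$ be the law of $m$ samples from $P_z$, where $z$ is chosen once, uniformly at random.

\begin{claim}\label{cl:near}
$1+\dchi(M,U^{\otimes m})\le\exp(nm^2\eta^4/\ell)$.
\end{claim}
\begin{proof}
The density of $M$ with respect to $U^{\otimes m}$ at $(x^1,\dots,x^m)$ is $\E_z\prod_sL_{z,\eta}(x^s)$. Write its square as an expectation over independent $z$ and $z'$. By \eqref{eq:id}, whose factors are nonnegative since $\eta\le1$, and by $1+u\le e^u$,
\[
1+\dchi(M,U^{\otimes m})=\E_{z,z'}\Big[\big(\E_U[L_{z,\eta}L_{z',\eta}]\big)^m\Big]
\le\E_{z,z'}\exp\Big(\frac{2m\eta^2}\ell\sum_{i,j}z_{ij}z'_{ij}\Big)
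=\cosh^{nb}\Big(\frac{2m\eta^2}\ell\Big).
\]
The last step holds because the $z_{ij}z'_{ij}$ are independent uniform signs. Now use $\cosh u\le e^{u^2/2}$ and $b\le\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that a correct tester uses $m\le\sqrt{n\ell}/(200\eps^2)$ samples. It accepts with probability at least $2/3$ under $U^{\otimes m}$. By Claim~\ref{cl:far}, it accepts with probability at most $1/3$ under $M$. Hence $\dtv(M,U^{\otimes m})\ge1/3$. On the other hand, $nm^2\eta^4/\ell=10^4m^2\eps^4/(n\ell)\le1/4$, so Claim~\ref{cl:near} gives $\dtv(M,U^{\otimes m})\le\frac12\sqrt{e^{1/4}-1}<1/3$, a contradiction.
\end{proof}

\end{document}
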